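# A short convergence proof for the level bundle method with uncontrolled inexact information

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the level bundle method of Malick, de Oliveira and Zaourar for minimizing a finite convex function, bounded from below on a possibly unbounded polyhedron. The method uses a lower oracle with error at most $\eta$, together with additional lower linearizations of unknown accuracy. We give a short, self-contained proof of its convergence theorem under the original assumptions. The proof rests on two facts about the quantities in the stopping test: they cannot stay above a positive constant forever, and they do stay above one unless the values at the stability centers have a limit at most the optimal value. The case analysis of the original proof is no longer needed.

**Keywords** Nonsmooth optimization, level bundle methods, inexact oracle, noise attenuation, finite termination

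**Mathematics Subject Classification** 65K05 · 90C25

## 1 Introduction: setting, earlier work, and contribution

### 1.1 Convex minimization with controlled and uncontrolled cuts

We are interested in the problem

$$f_* := \inf_{x\in X} f(x) > -\infty, \tag{1}$$

where $f\colon\mathbb R^n\to\mathbb R$ is convex and $X$ is a nonempty polyhedron. The set $X$ may be unbounded, and the infimum need not be attained. Given $x\in X$, an *$\eta$-oracle* (with $\eta\ge0$ fixed) returns $f_x\in\mathbb R$ and $g_x\in\mathbb R^n$ such that

$$f_x\ge f(x)-\eta \qquad\text{and}\qquad f_x+g_x^\top(y-x)\le f(y)\quad\text{for all } y\in\mathbb R^n. \tag{2}$$

A second source, the *cutting-plane generator*, supplies at each call finitely many affine functions lying below $f$ on $X$. Nothing is assumed about their accuracy.

### 1.2 Level methods and their convergence proofs

Level bundle methods go back to [LNN95]; see also [Kiw95]. For exact oracles, variants that do not require a compact feasible set appear in [BKL95], [BCdO14] and [CLOZ19]. Inexact oracles are treated in [Kiw06] and [dOSL14] for proximal methods, in [dOS14] for level methods with vanishing errors, and in [dS16] for a method combining both stabilizations.

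Malick, de Oliveira and Zaourar [MdOZ17] extended the method of [BKL95] to the setting of section 1.1, by means of an implicit form of the noise attenuation of [Kiw06]. Their main result, [MdOZ17, Theorem 2], is the convergence of this method. Its proof, the only one we know of, consists of four lemmas and two propositions. It treats separately runs with infinitely many and with finitely many descent steps. Each of these cases is divided into three, according to the behavior of the gap, the attenuations and the stability centers. The last subcase requires showing in turn that the trial points diverge, that the multipliers diverge, and that the aggregate subgradients vanish. Finite termination is deduced at the end.

### 1.3 Contribution, outline, and notation

We reverse this order and prove finite termination first. Say informally that a run has a *margin* if the quantities in the stopping test stay above a positive constant. We show that

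- a run with a margin is finite (Proposition 1);
- a run whose values at the stability centers stay above a constant larger than $f_*$ has a margin (Proposition 2).

The theorem follows at once. The saving comes from the fact that a margin bounds the level depth from below and the length of null steps from above. Thus runs with infinitely many descent steps, infinitely many attenuations, unbounded centers or diverging multipliers need no separate study.

Our contribution is this reduction. The elementary estimates that it uses are known, and we prove each where it is needed. The growth of the distance to the center along null steps is classical [Kiw95, BKL95] and is Lemma 4 of [MdOZ17]. The inequality at attenuations is in their Lemma 3, the lower bound on the aggregate error is in their Proposition 2, and a Fejér-type argument occurs in one subcase of their Proposition 1. Bounding a step parameter from below while an optimality test fails is a familiar pattern from trust-region methods [CGT00].

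Section 2.1 recalls the algorithm, section 2.2 states the theorem, and section 2.3 proves it. Beyond the definitions, we use only three textbook facts: the optimality conditions of a convex quadratic program, the nonexpansiveness of projections onto closed convex sets, and the continuity of finite convex functions. We close the introduction with the notation.

– *Model and level set.* The method keeps a stability center $\hat x\in X$, its oracle value $f^{\rm up}$, a lower bound $f^{\rm low}$ and a depth $v$. The symbol $\Delta$ always denotes the current gap $f^{\rm up}-f^{\rm low}$. The model $\check f$ is the maximum of finitely many stored linearizations, and

$$f^{\rm lev}:=f^{\rm up}-v,\qquad \mathbb X:=\{x\in X:\ \check f(x)\le f^{\rm lev}\}. \tag{3}$$

– *Projection.* If $\mathbb X\ne\emptyset$, the trial point $x^+$ minimizes $\frac12\|x-\hat x\|^2$ over $\mathbb X$. Let $\mu\ge0$ be the sum of the Lagrange multipliers attached to the linearizations in this quadratic program. With $N_X$ denoting the normal cone, the optimality conditions give

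$$x^+=\hat x-\mu\hat g,\qquad \hat g\in\partial\check f(x^+)+N_X(x^+),\qquad \mu\big(\check f(x^+)-f^{\rm lev}\big)=0. \tag{4}$$

If $\mu=0$, then $x^+=\hat x$ and $\hat g$ may be any element of the set in (4).

– *Aggregation.* The aggregate linearization and the aggregate error are

$$\bar f(x):=\check f(x^+)+\hat g^\top(x-x^+),\qquad \hat e:=f^{\rm up}-\bar f(\hat x). \tag{5}$$

Substituting (4) into (5), we get

$$\bar f(x^+)=f^{\rm lev}\quad\text{and}\quad v=\hat e+\mu\|\hat g\|^2\qquad\text{whenever }\mu>0. \tag{6}$$

## 2 The level method and its convergence

### 2.1 The algorithm

Algorithm 1 is Algorithm 2 of [MdOZ17], written without iteration indices. Each variable keeps its value until it is overwritten; in particular, line 3 tests the most recent pair $(\hat e,\hat g)$. Remarks 1 and 2 compare the two presentations.

---

**Algorithm 1** Inexact level method with a cutting-plane generator [MdOZ17]

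*Data:* $x_1\in X$; $v>0$; $\mu_{\rm large}>0$; $\kappa_l,\kappa_f,\kappa_{\rm att}\in(0,1)$; $\mathrm{tol}_\Delta,\mathrm{tol}_e,\mathrm{tol}_g\ge0$.

1. Call the oracle at $x_1$ and let $B$ consist of its linearization. Set $\hat x\leftarrow x_1$, $f^{\rm up}\leftarrow f_{x_1}$, $f^{\rm low}\leftarrow-\infty$ and $(\hat e,\hat g)\leftarrow(0,g_{x_1})$.
2. Call the generator, and let $\check f$ be the maximum of its linearizations and those in $B$.
3. **If** $\Delta\le\mathrm{tol}_\Delta$, or if $\hat e\le\mathrm{tol}_e$ and $\|\hat g\|\le\mathrm{tol}_g$, **return** $\hat x$. ▷ stopping test
4. Form $f^{\rm lev}$ and $\mathbb X$ by (3).
5. **If** $\mathbb X=\emptyset$, set $f^{\rm low}\leftarrow f^{\rm lev}$, then $v\leftarrow\min\{v,\kappa_l\Delta\}$, and go to line 3. ▷ lower-bound step
6. Compute $x^+$, $\mu$, $\hat g$, $\bar f$ and $\hat e$ as in (4) and (5).
7. **If** $\mu>\mu_{\rm large}$ and $\hat e\ge-\kappa_{\rm att}\mu\|\hat g\|^2$, set $v\leftarrow v/2$ and go to line 3. ▷ attenuation step
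8. Call the oracle at $x^+$.
9. **If** $f_{x^+}\le f^{\rm up}-\kappa_f v$, set $\hat x\leftarrow x^+$ and $f^{\rm up}\leftarrow f_{x^+}$, then $v\leftarrow\min\{v,\kappa_l\Delta\}$. ▷ descent step; otherwise null step
10. Let $B$ be any set of linearizations obtained so far that contains $\bar f$ and the oracle linearization from line 8. Go to line 2. ▷ compression

---

A *step* is the work done between two consecutive visits to line 3. It is of one of the four kinds named above. Three properties of a run follow directly from the updates.

First, $v$, $f^{\rm up}$ and $\Delta$ never increase. Indeed, a step starts only if $\Delta>0$, so by induction it starts with $v>0$. The updates also maintain $v\le\kappa_l\Delta$, and a lower-bound step replaces $(\Delta,v)$ by $(v,\kappa_l v)$.

Second, the inclusion in (4) gives $\bar f\le\check f$ on $X$. By induction, every model therefore satisfies $\check f\le f$ on $X$. At the time when a pair $(\hat e,\hat g)$ is computed, the inequality $\bar f\le f$ reads

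$$f^{\rm up}\le f(x)+\hat e+\hat g^\top(\hat x-x)\qquad\text{for all }x\in X. \tag{7}$$

By (2), the initial pair satisfies (7) as well.

Third, $\mathbb X=\emptyset$ implies $f>f^{\rm lev}$ on $X$. Together with (2) at the center, this gives at all times

$$f^{\rm low}\le f_*\le f(\hat x)\le f^{\rm up}+\eta. \tag{8}$$

### 2.2 Statement of the result

The following statement contains [MdOZ17, Theorem 2]. Limits are taken along the steps of the run.

**Theorem 1 (Convergence up to $\eta$)** *Consider a run of Algorithm 1 under the assumptions of section 1.1.*

*(a) Suppose that the tolerances are zero and the run is infinite. Then either $\lim\Delta\le0$, or there is a subsequence of steps along which $\limsup\hat e\le0$ and $\|\hat g\|\to0$. In both cases $\lim f^{\rm up}\le f_*$, and*

$$f_*\le\liminf f(\hat x)\le\limsup f(\hat x)\le f_*+\eta. \tag{9}$$

*(b) If the three tolerances are positive, then the run is finite.*

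*(c) If the run is finite, the returned point satisfies either $f(\hat x)\le f_*+\eta+\mathrm{tol}_\Delta$, or*

$$f(\hat x)\le f(x)+\eta+\mathrm{tol}_e+\mathrm{tol}_g\|x-\hat x'\|\qquad\text{for all }x\in X,$$

*where $\hat x'$ is the center at which the last pair $(\hat e,\hat g)$ was computed. In particular, $f(\hat x)\le f_*+\eta$ if the tolerances are zero.*

### 2.3 Proof of the result

We say that a run has *margin* $\delta>0$ if

$$\Delta\ge\delta\ \text{ at every visit to line 3},\qquad \max\{\hat e,\|\hat g\|\}\ge\delta\ \text{ at every projection with }\mu>0.$$

**Proposition 1 (A margin forces termination)** *A run with a margin is finite.*

*Proof* Suppose that an infinite run has margin $\delta$.

*Eventually all steps are null.* When line 5 or line 9 lowers $v$, the new value is $\kappa_l\Delta\ge\kappa_l\delta$. Just before line 7 halves $v$, its test and (6) give

$$v\ \ge\ \max\{\hat e,\ (1-\kappa_{\rm att})\mu_{\rm large}\|\hat g\|^2\}\ \ge\ \min\{\delta,\ (1-\kappa_{\rm att})\mu_{\rm large}\delta^2\}.$$

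Hence $v$ stays above some $v_{\min}>0$. A step that is not null either multiplies $v$ by $\kappa_l$ or $1/2$, or lowers $f^{\rm up}$ by at least $\kappa_f v_{\min}$. Since $f^{\rm up}\ge f_*-\eta$, there are finitely many such steps. After them, $\hat x$, $v$ and $f^{\rm lev}$ are constant. Let $y_1,y_2,\dots$ be the remaining trial points. They all fail the descent test, that is,

$$f_{y_j}>f^{\rm lev}+(1-\kappa_f)v. \tag{10}$$

*The points $y_j$ are bounded.* Consider the step producing $y_j$. We have $\|y_j-\hat x\|=\mu\|\hat g\|$, so we may assume $\mu>0$. Taking $x=\hat x$ in (7) and using (8) gives $\hat e\ge-\eta$. If $\|\hat g\|\ge\delta$, then (6) yields $\mu\|\hat g\|\le(v+\eta)/\delta$. If $\|\hat g\|<\delta$, then $\hat e\ge\delta>0$. Since the test of line 7 failed, this forces $\mu\le\mu_{\rm large}$, and so $\mu\|\hat g\|\le\mu_{\rm large}\delta$.

*They move away from $\hat x$ at a fixed rate.* By (2) and (10), $\|g_{y_j}\|\le\max_{\|u\|\le1}f(y_j+u)-f^{\rm lev}$. As $f$ is continuous and the $y_j$ are bounded, this is at most a constant $\Lambda>0$. By line 10, both linearizations of the step producing $y_j$ are at most $f^{\rm lev}$ at $y_{j+1}$. For the oracle linearization, this and (10) give

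$$\Lambda\|y_{j+1}-y_j\|\ge g_{y_j}^\top(y_j-y_{j+1})>(1-\kappa_f)v.$$

For the aggregate linearization, it gives $\hat g^\top(y_{j+1}-y_j)\le0$ if $\mu>0$, by (6). Since $y_j-\hat x=-\mu\hat g$, we have $(y_j-\hat x)^\top(y_{j+1}-y_j)\ge0$ whether or not $\mu>0$. Therefore

$$\|y_{j+1}-\hat x\|^2\ \ge\ \|y_j-\hat x\|^2+\|y_{j+1}-y_j\|^2\ \ge\ \|y_j-\hat x\|^2+\frac{(1-\kappa_f)^2v^2}{\Lambda^2}$$

for all $j$, which is impossible for a bounded sequence. □

**Proposition 2 (Suboptimality gives a margin)** *A run with $\inf f^{\rm up}>f_*$ has a margin.*

*Proof* Choose $z\in X$ and $\varepsilon>0$ such that $f^{\rm up}\ge f(z)+\varepsilon$ throughout the run. Then $\Delta\ge\varepsilon$ by (8).

A descent step with $v>\varepsilon$ lowers $f^{\rm up}$ by more than $\kappa_f\varepsilon$, so there are finitely many of these. At any other descent step, $\check f(z)\le f(z)\le f^{\rm up}-v$. Thus $z\in\mathbb X$, and the projection satisfies $\|x^+-z\|\le\|\hat x-z\|$. The distance $\|\hat x-z\|$ therefore increases only finitely often, and is bounded by some $D$. Now (7) with $x=z$ gives, at every projection,

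$$\varepsilon\le\hat e+D\|\hat g\|\le(1+D)\max\{\hat e,\|\hat g\|\}.$$

So the run has margin $\varepsilon/(1+D)$. □

*Proof of Theorem 1* (a) By Proposition 1, the run has no margin. Proposition 2 then gives $\lim f^{\rm up}\le f_*$, and (9) follows from (8). If $\lim\Delta>0$, the absence of a margin means that the numbers $\max\{\hat e,\|\hat g\|\}$, taken over the projections with $\mu>0$, have infimum zero. None of them is zero, since the run would then stop at the next test. Hence a subsequence of them tends to zero.

(b) An infinite run fails every stopping test, so it would have margin $\min\{\mathrm{tol}_\Delta,\mathrm{tol}_e,\mathrm{tol}_g\}$. Proposition 1 excludes this.

(c) If the run stops on the gap, use (8). Otherwise use (7) for the last pair, the fact that $f^{\rm up}$ has not increased since, and (8). □

The proof is complete. The two remarks below only concern the correspondence with the presentation in [MdOZ17].

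**Remark 1 (Steps and iterations)** In [MdOZ17], the index $k$ advances only at oracle calls, and lower-bound and attenuation steps overwrite the variables of iteration $k$. The subsequence in their theorem may use the pairs computed at attenuations (see their Lemma 3), as ours does. If there are infinitely many oracle calls, their sequences $\{\Delta_k\}$ and $\{\hat x_k\}$ are subsequences of ours, and the subsequence in (a) meets infinitely many iterations. Their statement thus follows from Theorem 1.

Counting steps also covers runs in which one iteration never ends. With zero tolerances this can happen: take $f(x)=|x|$, $X=\mathbb R$, $x_1=0$, the oracle linearization $x\mapsto x$, and the generated linearization $x\mapsto-x$.

**Remark 2 (Zero multipliers)** Our definition (5) of $\hat e$ is equation (15) of [MdOZ17]. Their pseudocode evaluates it as $v-\mu\|\hat g\|^2$, which agrees with (5) when $\mu>0$. If that formula is also used when $\mu=0$, the proofs of (a) and (b) are unchanged, because they involve only pairs with $\mu>0$.

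Part (c) then holds with $\mathrm{tol}_e/\theta$ in place of $\mathrm{tol}_e$, where $\theta=\min\{\kappa_l,1/2\}$. To see this, it suffices to check that $f^{\rm up}-\check f(\hat x)\le v/\theta$ at each projection. Initially and after a descent step, $\check f(\hat x)\ge f^{\rm up}$. After any other step, $\check f(\hat x)$ is at least the level used in that step. This is clear if $\mathbb X$ was empty, follows from $\bar f(\hat x)=f^{\rm lev}+\mu\|\hat g\|^2$ if $\mu>0$, and follows from the failed descent test at $x^+=\hat x$ if $\mu=0$. Finally, that level is at least $f^{\rm up}-v/\theta$ for the updated depth $v$.

## 3 Concluding comments

We have derived the convergence theorem of [MdOZ17], for an $\eta$-oracle and a possibly unbounded polyhedron, from one property of the algorithm: it cannot fail its stopping test by a fixed margin forever. The proof also shows where each ingredient acts. The test of line 7 keeps the depth from collapsing when it succeeds, and keeps the trial point within a bounded distance of the center when it fails. The uncontrolled cuts enter only through the inequality $\check f\le f$ on $X$. The error bound $\eta$ enters only through (8), that is, at the stability centers, in agreement with [MdOZ17, Remark 1].
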